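# Optimal Leaf Ordering for Quadtrees: Tight Lower Bounds from Black and White Pictures

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The leaves of a clustering tree of bounded degree can be optimally ordered along a line in $O(n^3)$ time. Bar-Joseph *et al.* asked whether their algorithm for this task extends to a two dimensional quadtree, so that rows and columns are ordered together. We study this question for complete quadtrees, scoring an arrangement by the total similarity of leaves that share a side.

**Results:** The problem is NP-hard even if every leaf is black or white and similarity means equal color. For such inputs, no exact algorithm runs in time $2^{o(\sqrt n)}$ under the Exponential Time Hypothesis (ETH). No $(1-\varepsilon)$-approximation scheme runs in time $2^{o(1/\varepsilon)}n^{O(1)}$ under Gap-ETH. Both bounds are tight up to the constant in the exponent: we solve the problem in time $2^{O(\sqrt n)}$, and approximate it for nonnegative similarities in time $2^{O(1/\varepsilon)}n^{O(1)}$. For minimizing a sum of metric distances, we give a $(1+\varepsilon)$-approximation in time $n^{O(1/\varepsilon)}$.

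## 1 Introduction

A hierarchical clustering leaves open the order in which the children of each node are drawn. Optimal leaf ordering uses this freedom to place similar leaves next to each other. Bar-Joseph *et al.* [4] compute such an ordering in $O(n^3)$ time for trees of bounded degree. They close by proposing an extension to quadtrees, in which the leaves fill a square instead of a line.

The proposal in [4] does not include a formal definition. We take the direct analogue of the linear problem. Every node places its four children in the four quadrants of its square, and we maximize the total similarity of neighboring leaves. A node may either permute its children freely, as in a 4-ary tree, or only exchange its two rows and its two columns. All our results hold in both models.

We show that no polynomial time extension exists unless P = NP, and we determine how much time is needed under ETH and Gap-ETH. The lower bounds hold for the simplest data, a 0/1 matrix. In that case the task is to rearrange the quadtree of a picture so that the boundary between black and white is as short as possible.

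The restriction to two colors is the main difficulty. With arbitrary similarities, each leaf can be told which neighbors it should have. In a picture, every small pattern recurs in many places, and an arrangement may gain by bringing distant copies together. Writing addresses into the picture would enlarge it by an unbounded factor, and the bounds would no longer be tight. We construct instead a labeling of constant size under which every rearrangement, at any scale, pays in proportion to the number of neighbors it separates. We then simulate these labels exactly with two colors.

Section 2 defines the problem and proves the lower bounds. Section 3 gives the algorithms, and Section 4 lists the remaining questions. The construction of the labeling is in the Appendix.

### 1.1 Related work

Linear leaf ordering for bounded degree was also solved in cubic time by Burkard *et al.* [7]. For complete binary trees, the one dimensional counterpart of our setting, Brandes [5] needs only $O(n^2\log n)$ time. Another two dimensional problem permutes entire rows and entire columns of a matrix. When neighbors are entries that share a side, it splits into two linear problems [16], so the algorithm of [4] already handles separate row and column trees. A quadtree does not split in this way, because its quadrants are rearranged independently.

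Heuristics for placing similar items on a grid are common in visualization [10, 11]. The closest hardness result we know is by Buchin *et al.* [6], who show that preserving as many adjacencies as possible in a two-level treemap is NP-hard. Their clusters have unbounded degree and their rectangles may be reshaped. We know of no earlier hardness result or approximation scheme for the quadtree problem.

We borrow several techniques. Our use of the Local Lemma is in the spirit of nonrepetitive colorings [1], and is made deterministic by [8]. Deriving lower bounds for approximation schemes from a planar reduction with a small gap follows Marx [18] and Kisfaludi-Bak *et al.* [15]. Our schemes use the shifting method of Baker [3] and of Hochbaum and Maass [13], at all scales at once as in Arora [2]. Lemma 3.3 rests on a discrete form of Gustin's boxing inequality [12].

## 2 Hardness of ordering quadtrees

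We reduce from 3-SAT in three steps. We encode a formula by a compatibility relation on leaves, replace the relation by labels of constant size, and replace the labels by pictures.

### 2.1 Problem statement

Let $N=2^h$ and $n=N^2$. The input is an $N\times N$ grid with one leaf in each cell, which we call the *home* of that leaf. Repeatedly dividing the grid into quadrants gives the *dyadic squares*, and these form a complete quadtree.

A **layout** $\phi$ is obtained by permuting the four children of every internal node. A **flip layout** uses only the four permutations generated by exchanging the two rows and exchanging the two columns of children. In the *free model* all layouts are allowed, and in the *flip model* only flip layouts are.

Equivalently, a layout assigns a permutation $\pi_Q$ to each dyadic square $Q$ of side at least 2, to be applied by whichever node lands on $Q$. The leaf $\phi(c)$ in cell $c$ depends only on the $\pi_Q$ with $c\in Q$.

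Let $E$ be the set of the $2N(N-1)$ pairs of cells that share a side. For a symmetric similarity $S$ and a symmetric distance $d$, the *score* and the *cost* of $\phi$ are

$$D(\phi)=\sum_{\{c,c'\}\in E}S(\phi(c),\phi(c')),\qquad C(\phi)=\sum_{\{c,c'\}\in E}d(\phi(c),\phi(c')).$$

In a *picture* each leaf is black or white, $S$ is 1 for equal colors and 0 otherwise, and $d=1-S$. The cost is then called the *perimeter*, and $D+C=|E|$.

For a 3-CNF formula $F$ with $m$ clauses, let $\mathrm{unsat}(F)$ be the least number of clauses violated by an assignment. ETH implies that satisfiability cannot be decided in time $2^{o(m)}$ [14]. We use Gap-ETH [9, 17] in its standard bounded occurrence form: for some constants $\delta>0$ and $\Delta$, no $2^{o(m)}$ time algorithm distinguishes $\mathrm{unsat}(F)=0$ from $\mathrm{unsat}(F)\ge\delta m$ when each variable occurs at most $\Delta$ times.

**Theorem 2.1** *The following hold in both models, even for pictures.*

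*(a) Finding an optimal layout is NP-hard.*

*(b) Under ETH, an optimal layout cannot be found in time $2^{o(\sqrt n)}$.*

*(c) Under Gap-ETH, no scheme running in time $2^{o(1/\varepsilon)}n^{O(1)}$ approximates the maximum score within $1-\varepsilon$, or the minimum perimeter within $1+\varepsilon$.*

In the rest of this section, an unqualified layout may use arbitrary permutations.

### 2.2 Encoding a formula

A *block* is a node whose children are leaves. Two distinct leaves are *near* if their blocks are equal or adjacent at home. We will declare certain near pairs *compatible*. Let $\mathrm{bad}(\phi)$ be the number of adjacent pairs of leaves in $\phi$ that are not compatible.

A pair of blocks is *new* if it is adjacent in $\phi$ but not at home. Let $\mathrm{new}(\phi)$ be the number of new pairs. All layouts have the same number of adjacent pairs, so $\mathrm{new}(\phi)$ is also the number of home adjacencies of blocks that $\phi$ breaks. Note that $2\,\mathrm{new}(\phi)\le\mathrm{bad}(\phi)$.

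**Lemma 2.2** *Let $F$ have $m$ clauses and at most $\Delta$ occurrences of each variable. In polynomial time we can construct a grid of side $\Theta(m)$ and a compatibility relation with the following properties. If $F$ is satisfiable, some flip layout keeps all blocks at home and has no bad pair. Every layout satisfies $\mathrm{unsat}(F)=O(\Delta\cdot\mathrm{bad}(\phi))$.*

**Proof:** Arithmetic on bits is modulo 2. For a clause with literals $\ell_i$, introduce fresh variables $z_i,w_i$, the linear equations

$$w_i=1+\ell_i,\qquad \sum_i z_i=1,$$

and the conditions $z_iw_i=0$. These can be met exactly when the clause is true. Altogether there are at most $9m$ variables and $4m$ linear equations.

Take $M\times M$ blocks, where $M$ is the least power of two with $M\ge 9m+4$. Give each variable its own column among $3,\dots,M-2$, with $w_i$ immediately to the right of $z_i$. Give each equation its own row among $2,\dots,M-1$. Set $\gamma(B)=1$ if the variable of the column of $B$ occurs in the equation of its row, and $\gamma(B)=0$ otherwise.

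Name the leaves of each block $(a,b)\in\{0,1\}^2$ by their home column and row, with $(0,0)$ at the top left. In *state* $(x,y)$, leaf $(a,b)$ lies in column $a+x$ and row $b+y$. The four states are the four flips. The compatible pairs are:

1. two leaves of one block that differ in exactly one coordinate;
2. $(a,b)$ in $B$ and $(a',b')$ in the block below $B$, if $a'=a$;
3. $(a,b)$ in $B$ and $(a',b')$ in the block to the right of $B$, if $b'=b+\gamma(B)(a+1)$.

We make two exceptions.

4. Consider the row of an equation with constant term $\sigma$. In its block in column 2, leaves with $b\neq0$ are incompatible with all leaves of the block above. In its block in column $M-1$, the same holds for leaves with $b\ne\sigma$.
5. In the row of $w_i=1+\ell_i$, pairs with $(a,a')=(0,1)$ between the columns of $z_i$ and $w_i$ are incompatible.

Suppose two neighboring blocks are at home, in states $(x,y)$ and $(x',y')$. The right column of the first has $a=x+1$. Thus rule 2 says $x'=x$, and rule 3 says $y'=y+\gamma(B)x$. Rule 4 says that $y$ starts at 0 and ends at $\sigma$, and rule 5 says $xx'=0$. Given a solution, let $x$ be the value of the column's variable, and let $y$ be the partial sum of the row's equation over earlier columns. Use 0 for unused rows and columns. This gives a flip layout with no bad pair.

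Now let $\phi$ be any layout. Call a block *regular* if its home is not on the border, the twelve adjacencies of its home $3\times3$ neighborhood survive in $\phi$, and no leaf of these nine blocks is in a bad pair. Only $O(\mathrm{bad}(\phi))$ non-border blocks are irregular.

The neighborhood of a regular block has been moved by a rigid motion, since each of its four 4-cycles must go to a $2\times2$ square of blocks. Adjacent regular blocks have the same motion, since their neighborhoods share $2\times3$ blocks. We view regular blocks with this motion undone. By rule 1, such a block is either in one of the four states, and we call it *straight*, or in the transpose of a state. In the latter case $a$ is constant on each of its rows and $b$ is constant on each of its columns.

A straight block shows both values of $a$ on its top side and on its bottom side. By rule 2, its regular vertical neighbors are straight and have the same $x$. On its right side it shows one value of $a$ and both values of $b$. By rule 3, a regular right neighbor is straight. By rule 4, a regular block in column 2 of an equation row is straight.

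So if all non-border blocks of an equation row are regular, they are all straight, and their $x$ values satisfy the equation and rule 5. If all non-border blocks of a column are regular and one is straight, they have a common $x$, which we assign to the column's variable. Assign the other variables arbitrarily. A clause can now fail only if one of its rows or columns contains an irregular non-border block. Each such block affects at most $\Delta+1$ clauses. ■

### 2.3 Reducing the number of labels

The next lemma keeps the blocks in place without using addresses. It is proved in the Appendix.

**Lemma 2.3** *In deterministic polynomial time we can give every block $B$ a four-element set $P(B)$, from a universe of constant size, such that blocks adjacent at home share exactly one element and every layout $\phi$ satisfies*

$$\sum_{\text{new pairs }\{B,B'\}}|P(B)\cap P(B')|\le \tfrac12\,\mathrm{new}(\phi).$$

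**Lemma 2.4** *There are constants $r$ and $R$ for which the following holds. Given a compatibility relation, we can compute in polynomial time $r$-element sets $\mu(u)\subseteq\{1,\dots,R\}$ and a number $D_0$ such that the score $D_\mu$ for the similarity $|\mu(u)\cap\mu(v)|$ satisfies*

$$D_\mu(\phi)\le D_0-\mathrm{bad}(\phi)$$

*for every layout, with equality if all blocks are at home.*

**Proof:** The *type* $\tau(u)$ of a leaf consists of its name $(a,b)$ and the home coordinates of its block modulo 3. A leaf and the at most 19 leaves near it all have different types. Let $\mu_1(u)$ contain the pair $\{\tau(u),\tau(v)\}$ for each $v$ compatible with $u$. Pad it to size 19 with elements reserved for the type $\tau(u)$.

For near leaves, $|\mu_1(u)\cap\mu_1(v)|$ is 1 if they are compatible and 0 otherwise. Exactly $2\,\mathrm{new}(\phi)$ adjacent pairs are not near. So $\mu_1$ contributes at most $|E|-\mathrm{bad}(\phi)+38\,\mathrm{new}(\phi)$ to the score.

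For $u$ in block $B$, let $\mu_2(u)=P(B)\times\{1,\dots,38\}$. Pairs inside blocks contribute a fixed amount, and adjacent blocks $B,B'$ contribute $76\,|P(B)\cap P(B')|$. By Lemma 2.3, $\mu_2$ contributes at most its home value minus $38\,\mathrm{new}(\phi)$.

Both estimates are exact when all blocks are at home. Take $\mu(u)$ to be the disjoint union of $\mu_1(u)$ and $\mu_2(u)$. ■

### 2.4 Reducing to two colors

**Lemma 2.5** *Fix $r$ and $R$. Given a grid of side $N\ge2$ labeled by $r$-subsets $\mu(u)$ of $\{1,\dots,R\}$, we can replace each leaf by a black and white* patch *of constant size, and compute a number $C_0$, with the following property. If a layout of the resulting picture arranges the patches according to $\phi$, its perimeter is at least $C_0-4D_\mu(\phi)$. Equality holds if nothing is permuted inside the patches.*

**Proof:** A patch consists of $\kappa\times\kappa$ *tiles*, a tile of $2\times2$ *chambers*, a chamber of $L\times L$ *grains*, and a grain of $t\times t$ pixels. The parameters are constant powers of two with

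$$\kappa\ge4R+4,\qquad L>16\kappa^4,\qquad t\ge2560\,r.$$

The tile corners in a patch form the points $\{0,\dots,\kappa\}^2$. Give each boundary point *size* 0. Give each interior point a size in $\{1,\dots,4\kappa^2\}$, using no size twice within a group of four sibling patches. Every chamber touches one point and inherits its size $a$. In the corner of the chamber at that point, color an $a\times a$ square of grains black. All other grains are white.

Next, number the tiles along each side of the patch from 1 to $\kappa$, from left to right or from top to bottom. For each $i\in\mu(u)$, put a *dot* in tiles $2i+1$ and $\kappa-2i$ of each side, by making the first pixel of the tile along that side black. There are $8r$ dots, all in chambers of size 0. The dotted tiles are pairwise nonadjacent, and none is a corner tile. The set of dotted tiles is invariant under the symmetries of the square.

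*The perimeter without dots.* Fix a layout and erase the dots, so that all grains are monochromatic. Suppose the $a^2$ black grains of a chamber meet $p$ rows and $p'$ columns. Since $a^2<L$, each of these rows and columns also contains a white grain. The perimeter inside the chamber, counted in grains, is therefore at least $p+p'\ge2\sqrt{pp'}\ge2a$. Equality forces $p=p'=a$, with a single color change in each of these rows and columns. This means that the black grains form an $a\times a$ square in a corner.

Let $A$ be the sum of $2a$ over all chambers. The perimeter without dots is $t(A+X)$ for an integer $X\ge0$, which counts the excess inside chambers and all color changes between chambers. Call a group of four sibling patches *sound* if nothing inside it or on its boundary contributes to $X$. At most $2X$ groups are unsound.

*Sound patches are rigid.* In a sound group, a black square that touches a side shared by two chambers is mirrored by a square of equal size across that side. The nonzero sizes in a tile are distinct, so every black square lies at a corner of its tile. Hence the tiles of the group that meet at a point all show the same size there. This size is 0 at points shared by two siblings.

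Take one patch of the group, with coordinates chosen so that its sides $x=0$ and $y=0$ face siblings. Let position $(x,y)$ be the square $[x-1,x]\times[y-1,y]$. We claim that, up to a symmetry of the home patch, all tiles other than the corner tiles are at home.

Position $(1,1)$ has three corners of size 0, so it holds a corner tile. The other three tiles that contain its nonzero size occupy $(2,1)$, $(1,2)$ and $(2,2)$. The first two of these positions have two corners of size 0, so they hold the two boundary tiles among the three. After a symmetry, these four tiles are at home.

Continue along $y=1$. For $2\le x\le\kappa-2$, the tile at $(x+1,1)$ has two zeros and contains the size of point $(x,1)$. Its home tile is the only such tile not already used, and this also fixes the size of point $(x+1,1)$. The same argument applies along $x=1$.

Now proceed row by row through the remaining non-corner positions. Each shares two interior points with a position already treated. Two nonzero sizes occur together in at most two tiles, so the position holds its home tile. If its fourth corner is an interior point, the size there is fixed by the other three. This proves the claim.

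*Restoring the dots.* A dot changes the perimeter by its number of white neighbors minus its number of black neighbors that are not dots. Call a patch *safe* if it and all adjacent patches belong to sound groups.

In a safe patch, a dot touches no black grain, because its chamber is white and has no color change along its boundary. By the claim, it can touch another dot only in the facing tile of an adjacent patch. It can touch the border of the picture on at most one side, and only if its tile lies on that border. If the patch of $u$ has $e(u)$ sides on the border, its dots therefore contribute at least

$$32r-2r\,e(u)-2\sum_{v\text{ adjacent to }u\text{ in }\phi}|\mu(u)\cap\mu(v)|.\tag{1}$$

At most $40X$ patches are unsafe. The dots of each contribute at least $-32r$, which is at most $64r$ below (1). Summing over all patches, the perimeter is at least

$$tA+32rN^2-8rN-4D_\mu(\phi)+(t-2560\,r)X.$$

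Put $C_0=tA+32rN^2-8rN$. If nothing is permuted inside the patches, then $X=0$ and (1) is exact. ■

**Proof of Theorem 2.1:** Apply Lemmas 2.2, 2.4 and 2.5 to $F$, and put $C^*=C_0-4D_0$. The picture has $n=\Theta(m^2)$ pixels. If $F$ is satisfiable, some flip layout has perimeter $C^*$. For an absolute constant $c>0$, every layout has perimeter at least

$$C^*+c\cdot\mathrm{unsat}(F)/\Delta .$$

So in either model the optimum equals $C^*$ exactly when $F$ is satisfiable. This holds for any $\Delta$ and proves (a) and (b).

For (c), take $\varepsilon=c\delta m/(3\Delta n)=\Theta(1/m)$. Score and perimeter are both at most $2n$, so either approximation has additive error less than $c\delta m/\Delta$. It would solve the gap problem in time $2^{o(m)}$. ■

Parts (a) and (b) also hold for correlation coefficients with two experiments: use the profiles $(1,-1)$ and $(-1,1)$ as the colors.

For general similarities, they hold even if the tree must be the output of the construction algorithm in [4, Section 2.2] with $k=4$. To see this, add to $S(u,v)$ seven times the depth of the least common ancestor of $u$ and $v$. This changes all scores by the same amount. At each step, the four children of a deepest unmerged node are then each other's nearest clusters, and the sum of their six similarities exceeds that of any quadruple not of this form. The algorithm therefore rebuilds our tree.

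## 3 Algorithms for ordering quadtrees

We now match the lower bounds for maximizing the score. Arithmetic on similarities and distances is counted at unit cost.

**Theorem 3.1** *The following hold in both models, for $0<\varepsilon<1$.*

*(a) An optimal layout can be found in time $2^{O(\sqrt n)}$.*

*(b) If $S\ge0$, a layout with at least $1-\varepsilon$ times the maximum score can be found in time $2^{O(1/\varepsilon)}n^{O(1)}$.*

*(c) If $d$ is a metric, with zero distances allowed, a layout with at most $1+\varepsilon$ times the minimum cost can be found in time $n^{O(1/\varepsilon)}$.*

The assumptions in (b) and (c) are needed unless P = NP. In Lemma 2.2, let $d$ be 0 on compatible pairs and 1 on the others, and let $S=1/|E|-d$. It is then NP-hard to decide whether the cost can be zero, or whether the score can be positive.

### 3.1 Maximizing similarity

An interior grid line, horizontal or vertical, has a coordinate of the form $2^\rho(2i+1)$. We call $\rho$ its *rank*. Fix integers $0\le s<q$, and *select* the line if $i\equiv s\pmod q$. Selected lines of rank $\rho$ recur with period $2^{\rho+1}q$. Let $E_s$ be the set of pairs in $E$ separated by a selected line. The sets $E_0,\dots,E_{q-1}$ partition $E$.

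**Lemma 3.2** *Consider a sum with one term for each cell and one for each pair in $E\setminus E_s$. Suppose each term can be computed in polynomial time from the $\pi_Q$ of the squares containing one of its cells. Then the sum can be maximized or minimized in time $2^{O(q)}n^{O(1)}$.*

**Proof:** Split the grid recursively into rectangles, down to single cells. If a selected line passes through the interior of the current rectangle, split along such a line of highest rank. Otherwise split along any grid line. This produces $2n-1$ rectangles.

A dyadic square that shares a cell with a rectangle $W$ is *exposed* for $W$ if it is not contained in $W$, or if it contains a cell joined to the outside of $W$ by a pair in $E\setminus E_s$. The other squares meeting $W$ affect only terms inside $W$. For each choice of permutations on the exposed squares, we store the optimal sum of the terms inside $W$.

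Suppose $W$ splits into $W_1$ and $W_2$. A square is exposed for at least one of the two parts if it meets both, affects a term joining them, or is exposed for $W$. So we obtain the table of $W$ by trying all permutations on the squares exposed for $W_1$ or $W_2$. Since $2^{O(h)}=n^{O(1)}$, it remains to show that every rectangle has $O(q+h)$ exposed squares. The whole grid has none.

Every exposed square contains a boundary cell of $W$. If the longer side of $W$ is $\ell$, then $O(1+\ell/2^j)$ squares of side $2^j$ contain such a cell. If no selected line passes through the parent of $W$, then $\ell\le2q$, and summing over $j$ gives the bound.

Otherwise $W$ was created by a selected line of some rank $\rho$. All earlier splits leading to $W$ used selected lines of rank at least $\rho$. Hence $W$ is a union of dyadic squares of side $2^\rho$ and is bounded by selected lines or the border. Only squares with $j>\rho$ can then be exposed. No selected line of rank $\rho+1$ passes through $W$, so $\ell\le2^{\rho+2}q$. Summing over $j>\rho$ again gives $O(q+h)$. ■

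**Proof of Theorem 3.1(a) and (b):** For (a), take $q=N$ and $s=N-1$, so that no line is selected. For (b), take $q=\lceil1/\varepsilon\rceil$, maximize the score on $E\setminus E_s$ for every $s$, and return the best of these layouts. For some $s$, the pairs in $E_s$ carry at most a $1/q$ fraction of the score of an optimal layout. Restoring these pairs cannot lower the score of our layout. ■

### 3.2 Minimizing metric distance

For distances we cannot simply ignore $E_s$, since the algorithm could hide expensive pairs there. We charge for the worst case instead.

An *arm* of a dyadic square $Q$ is one of the four sides shared by two of its quadrants. Each pair in $E$ crosses exactly one arm. For an arm $\alpha$ of $Q$, let $U_\alpha(\phi)$ be the largest cost across $\alpha$ obtainable from $\phi$ by rearranging the insides of the quadrants of $Q$. Let $C_Q(\phi)$ be the cost of the pairs inside $Q$.

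**Lemma 3.3** *If $d$ is a metric, then $U_\alpha(\phi)\le9\,C_Q(\phi)$.*

**Proof:** Let $Q$ have side $\ell$, write $C_Q=C_Q(\phi)$, and identify each leaf with its cell in $\phi$. Let $Y$ be the set of the $\ell$ leaves that border $\alpha$ in the worst rearrangement. A subtree of height $j$ contains at most $2^j$ of them. Hence, in $\phi$ as well, a dyadic square of side $2^j$ contains at most $2^j$ members of $Y$.

For $A\subseteq Q$, let $\partial A$ be the number of adjacent pairs in $Q$ with exactly one cell in $A$. We claim that

$$|A\cap Y|\le8\,\partial A\qquad\text{whenever }|A|\le\ell^2/2.\tag{2}$$

Both sides add over connected components, so assume that $A$ is connected and nonempty. Put $b=\partial A$. If $b\ge\ell/2$, then (2) follows from $|Y|=\ell$. Otherwise more than half of the columns lie entirely inside or entirely outside $A$. If $A$ contained a whole row, it would contain all these columns and be too large. So every row meeting $A$ contributes to $b$, and likewise every column. Thus $A$ fits in a $b\times b$ box. Four dyadic squares of side less than $2b$ cover this box, which proves (2).

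Join each ordered pair of cells of $Q$ by a path along a row and then a column. Each adjacent pair is used at most $\ell^3/2$ times. By the triangle inequality and averaging, some cell $z$ has $\sum_{c\in Q} d(z,c)\le\ell C_Q/2$. So the set $A_\theta=\{c\in Q:d(z,c)>\theta\}$ has at most $\ell^2/2$ cells for every $\theta\ge C_Q/\ell$. By (2),

$$U_\alpha(\phi)\le\sum_{y\in Y}d(z,y)\le C_Q+8\int_{0}^{\infty}\partial A_\theta\,\mathrm d\theta\le9\,C_Q .$$

The last step holds because the integral is the sum of $|d(z,c)-d(z,c')|$ over the adjacent pairs in $Q$. ■

**Proof of Theorem 3.1(c):** The worst cost across the common side of two nodes is a maximum over their two permutations. The quantity maximized is the sum of the worst costs for the two facing pairs of children. We can therefore tabulate it for all pairs of nodes of equal height, in both directions, in $O(n^2)$ time. The value $U_\alpha(\phi)$ depends only on the permutations of $Q$ and of the squares containing $Q$, so we can attach it to any cell of $Q$.

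Take $q=\lceil36h/\varepsilon\rceil$. Let $C_s(\phi)$ be the cost on $E\setminus E_s$ plus the sum of $U_\alpha(\phi)$ over the arms on selected lines. Then $C_s(\phi)\ge C(\phi)$, and Lemma 3.2 minimizes $C_s$ in time $n^{O(1/\varepsilon)}$. Each adjacent pair lies in at most $h$ dyadic squares. For an optimal layout $\phi^*$, Lemma 3.3 thus gives

$$\frac1q\sum_sC_s(\phi^*)\le C(\phi^*)+\frac{36}{q}\sum_QC_Q(\phi^*)\le(1+\varepsilon)\,C(\phi^*).$$

The best of the $q$ minimizers has the required cost. ■

## 4 Summary and future work

Optimal leaf ordering becomes NP-hard on complete quadtrees, even for 0/1 data. Under ETH its exact complexity is $2^{\Theta(\sqrt n)}$. Under Gap-ETH, the best dependence on $\varepsilon$ for an approximation scheme with nonnegative similarities is $2^{\Theta(1/\varepsilon)}$.

For metric distances our bounds do not match. We do not know whether time $f(\varepsilon)n^{O(1)}$ is possible, even for the perimeter of a picture. The constants in our reduction are also very large, so it says nothing about how hard typical expression data are to arrange.

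## 5 Appendix

We prove Lemma 2.3. Regard the blocks as the unit squares of an $M\times M$ grid, where $M=2^g$. In a layout, a *seam* is a unit segment that separates a new pair. Seams are connected through common endpoints.

Let $K$ be a connected set of $b$ seams in some layout. Suppose that either $g\le b\le2g$, or $b<g$ and $K$ is an entire connected component. We call the set of the $b$ block pairs across $K$ a *witness* of size $b$.

**Lemma 5.1** *All witnesses can be listed in time $M^{O(1)}$. For an absolute constant $\Lambda\ge1$, every block occurs in at most $\Lambda^b$ witnesses of size $b$.*

**Proof:** A connected set $K$ of $b$ segments is traced by a closed walk that uses each segment twice. Hence there are at most $16^b$ choices of $K$ through a given point. The same walk shows that $K$ touches $O(1+b/2^j)$ dyadic squares of side $2^j$, and so $O(b+g)$ dyadic squares in all.

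The permutations of these squares determine all blocks touching $K$. They therefore determine whether $K$ yields a witness, and which one. We can list all witnesses of size $b$ by examining $2^{O(b+g)}$ cases. This proves the first assertion, and the second when $b\ge g$.

Now let $b<g$, so that $K$ is an entire component. Choose a power of two $t$ with $b<t\le2b$, and note that $t\le M$. The dyadic squares of side $t$ that touch $K$ lie in a $2\times2$ window of such squares.

Suppose two of these squares share a side that touches $K$. If all $t$ segments of that side were seams, they would belong to $K$, contrary to $b<t$. So some pair of blocks across the side is adjacent at home, and the two nodes on these squares are adjacent at home too. Such sides link all the squares around any one point of $K$. Since $K$ is connected, they link all the squares of side $t$ that touch $K$.

One of the nodes on these squares is an ancestor of the given block. There are thus only $O(1)$ choices for these nodes and their places in the window. There are at most $(2t+1)^2\,16^b$ choices for $K$ within the window. Finally, there are $2^{O(b)}$ choices for the permutations of the squares of side at most $t$ that touch $K$. These data determine the witness. ■

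We use the following consequence of [8, Theorem 2], with its slack parameter set to $1/2$.

**Theorem 5.2 (Chandrasekaran, Goyal and Haeupler)** *Let finitely many events be determined by independent variables with finite domains. Given numbers $0<x(A)\le1/2$, put $x'(A)=x(A)\prod_{A'}(1-x(A'))$, where $A'$ ranges over the other events sharing a variable with $A$. If $\Pr(A)\le x'(A)^{3/2}$ for every $A$, then a deterministic algorithm finds an outcome avoiding all the events. Its running time is polynomial in the numbers of variables and events, the domain size, $\max_A 1/x'(A)$, and the time needed to compute the probability of an event given a partial assignment.*

**Proof of Lemma 2.3:** Give every unit segment of the home grid, including those on the border, a label with two parts. The first part is its direction together with the coordinates of its left or upper endpoint modulo 3. The second part is an independent uniform element of $\{1,\dots,p\}$, for a constant $p$ chosen below. Let $P(B)$ consist of the labels of the four home sides of $B$. The first parts ensure that $|P(B)|=4$ and that home neighbors share exactly one label.

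The two blocks of a new pair have eight distinct home sides. Say that the pair *clashes* if a side of one block and a side of the other receive the same random part. This has probability at most $16/p$.

For each witness, of size $b$ say, let $A$ be the event that at least $b/32$ of its pairs clash. A side belongs to at most two blocks, and a block belongs to at most four pairs of the witness. So any set of its pairs contains a $1/64$ fraction with pairwise disjoint sets of sides. A union bound over subsets gives, for $p\ge16$,

$$\Pr(A)\le2^b(16/p)^{b/2048}.$$

Set $x(A)=(4\Lambda)^{-b}$. The variables of $A$ are sides of at most $16b$ blocks. By Lemma 5.1, the sum of $x(A')$ over the events sharing a variable with $A$ is at most $16b\sum_{j\ge1}4^{-j}<6b$. Since $1-x\ge4^{-x}$ for $0\le x\le1/2$, we get

$$x'(A)\ge(4^7\Lambda)^{-b}.$$

A sufficiently large constant $p$ therefore satisfies the hypothesis of Theorem 5.2. As $b\le2g$, the values $1/x'(A)$ are polynomial in $M$. Conditional probabilities can be computed by enumerating at most $p^{16g}=M^{O(1)}$ outcomes. So in deterministic polynomial time we obtain labels for which every witness of size $b$ has fewer than $b/32$ clashes.

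Finally, consider a component with $b$ seams in any layout. If $b<g$, it has fewer than $b/32$ clashes. If $b\ge g$, take a closed walk that uses each of its seams twice, and cover the walk by $\lceil b/g\rceil\le2b/g$ stretches of $2g$ consecutive steps. Each stretch uses between $g$ and $2g$ distinct seams, so it has fewer than $g/16$ clashes. The component thus has at most $b/8$ clashes.

In total, at most $\mathrm{new}(\phi)/8$ new pairs clash. Each of them shares at most four labels, and the other new pairs share none. The sum in Lemma 2.3 is therefore at most $\mathrm{new}(\phi)/2$. ■
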